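# Learning When Every Projection Is a Gaussian Mixture

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

A survey records $d$ body measurements for each member of a population. Suppose that every linear combination of these measurements is distributed exactly as a mixture of at most $k$ Gaussians. Can one learn their joint distribution?

If the joint distribution is itself a Gaussian mixture model (GMM) with $k$ components, the answer is yes. Kalai, Moitra and Valiant [12, 13, 16] showed that polynomial data and time suffice for each fixed $k$. Their algorithm learns one-dimensional projections, matches up the components it finds, and solves for the high-dimensional parameters. Its one-dimensional steps use only the fact that each projection is a mixture. We ask how much of their theorem follows from that fact alone.

The hypothesis is strictly weaker. By classical results of Khinchine and Archimedes, every symmetric unimodal law on the line is the projection of a rotation-invariant law on $\mathbb R^3$. Applied to $\frac12\mathcal N(-1,1)+\frac12\mathcal N(1,1)$, this gives a distribution that is not a GMM, since no mean vector has inner product $\pm1$ with every unit vector.

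We show that the statistical half of the theorem survives and the computational half does not. The sample complexity remains polynomial, with the sharp exponent $d^{2k}$ in place of the $d^2$ needed for a GMM. But already for an *absolute constant* $k$, a polynomial-time learner would break the Learning With Errors (LWE) assumption, and statistical query algorithms fail unconditionally.

### 1.1 Our approach

The upper bound is a parameter count. Although the components of different projections need not match up, their power sums are polynomials in the direction. Together with the zero-crossing bound of [12], this describes the distribution by $O_k(d^{2k})$ numbers.

For the lower bounds, we take the variances in direction $v$ to be the roots of a polynomial whose coefficients depend on $v$. This produces a *signed* density with the desired projections. The work lies in making it nonnegative.

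For computational hardness we use one particular quartic. Its roots are real in all real directions, but two of them become imaginary elsewhere. As a result, the signed density oscillates rapidly along a secret quadratic form. It has constant $L^1$ norm, although each of its projections is a positive measure of negligible mass. The quartic is chosen so that the oscillation fits under a single Gaussian, apart from a tail that a constant number of other Gaussians can cover. Finally, we show how to manufacture this oscillation from LWE samples.

## 2. MODEL AND RESULTS

We write $D_{tv}$ for statistical distance and $\varphi$ for the standard Gaussian density, and we identify distributions with their densities. On complex vectors, $\langle\cdot,\cdot\rangle$ is bilinear and $|\cdot|$ is the Hermitian norm.

**DEFINITION 1.** *The class $\mathcal S(k,d,\Delta)$ consists of the laws of random vectors $X\in\mathbb R^d$ such that, for every unit vector $v$, the variable $\langle v,X\rangle$ is a mixture of at most $k$ Gaussians with means in $[-\Delta,\Delta]$ and variances in $[1/\Delta,\Delta]$.*

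The weights, means and variances may all depend on $v$. Every member has a smooth density, because its characteristic function is bounded by $e^{-|\xi|^2/2\Delta}$.

To *learn to accuracy $\epsilon$* is to output, with probability at least $2/3$, a distribution within statistical distance $\epsilon$ of the truth.

**THEOREM 1.** *Fix $k\ge1$.*

*(a) For all $d\ge 1$, $\Delta\ge2$ and $\epsilon<1/2$, the class $\mathcal S(k,d,\Delta)$ can be learned to accuracy $\epsilon$ from $O_k\big(d^{2k}\log(d\Delta/\epsilon)/\epsilon^2\big)$ samples.*

*(b) There is $c_k>0$ such that, for large $d$ and $\epsilon\le c_k/\sqrt d$, learning $\mathcal S(k,d,2)$ to accuracy $\epsilon$ requires $c_kd^{2k}/\epsilon^2$ samples.*

As in [5, 10], a polynomial-time learner must return a density that can be evaluated. It reads polynomially many bits of each sample, and outputs a circuit computing its density estimate to relative error $\epsilon/10$.

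A *statistical query* learner [14] sees no samples. It asks for expectations of $[-1,1]$-valued functions and receives them up to a given tolerance. Its output may take any form.

**ASSUMPTION (LWE).** *There are a polynomially bounded modulus $q\ge4\ell^2$ and a symmetric noise variable $e\in\mathbb Z_q$, with $\mathrm E\cos(2\pi e/q)\ge1/2$, such that the following holds. For uniform $s\in\{\pm1\}^\ell$, no polynomial-size circuit distinguishes samples $(a,\langle a,s\rangle+e)$, with $a$ uniform in $\mathbb Z_q^\ell$, from uniform samples with constant advantage.*

This follows from the standard decisional LWE assumption [17] against circuits, with polynomial modulus and inverse-polynomial noise rate [4, 15].

**THEOREM 2.** *There are absolute constants $k_0$ and $\epsilon_0>0$ for which the following hold.*

*(a) Under LWE, no polynomial-time algorithm learns $\mathcal S(k_0,d,2)$ to accuracy $\epsilon_0$.*

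*(b) For large $d$, every statistical query algorithm that learns this class to accuracy $\epsilon_0$ with tolerance $\exp(-d^{1/100})$ makes at least $\exp(d^{1/100})$ queries.*

*(c) For large $d$, the class contains a distribution at distance at least $3\epsilon_0$ from $\mathcal N(0,I)$, every projection of which is within $\exp(-d^{1/10})$ of $\mathcal N(0,1)$.*

### 2.1 Interpretation

For fixed $k$, GMMs can be learned from $\tilde\Theta(d^2/\epsilon^2)$ samples [1], and they can be learned in polynomial time [16]. Theorem 1 recovers the first fact at $k=1$. It shows that each further component in the projections costs another factor of $d^2$. Theorem 2 shows that the second fact is no consequence of the one-dimensional structure, however that structure is exploited.

Part (c) isolates the cause. A component of tiny weight can be deleted from a GMM at tiny cost. In our class, components that have tiny weight in *every* projection can move a constant fraction of the probability in $\mathbb R^d$.

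### 2.2 History and related work

Polynomial learnability of GMMs without separation is due to [12, 16] and to Belkin and Sinha [3]. It persists under adversarial corruption [2]. Fraiman, Moreno and Ransford [8] study which projections determine a distribution that is already known to be a GMM. We know of no published bounds for learning under a hypothesis on the projections alone.

Superpolynomial lower bounds for GMMs necessarily let $k$ grow with $d$. Diakonikolas, Kane and Stewart [7] proved a $d^{\Omega(k)}$ statistical query bound. Bruna, Regev, Song and Tang [5] obtained lattice-based hardness for about $\sqrt d$ components. Gupte, Vafa and Vaikuntanathan [10] lowered this to any power of $d$ under LWE, and to roughly $\log d$ under exponential LWE. Their lifting and rejection-sampling techniques are the basis of Section 5. Our contribution there is to make them apply with a constant number of components in each projection.

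Signed measures with positive, finitely supported projections occur as Wigner distributions [18]. Their Fourier transforms are sums over the eigenvalues of a matrix pencil, and our sums over roots are in the same spirit. Our estimator is that of Yatracos [21, 6], and we bound its VC dimension as in [9].

## 3. A SIMPLE ESTIMATOR

This section proves Theorem 1(a).

### 3.1 Counting parameters

We use the zero-crossing bound of [12] (see also [13, §4.2]): *a nontrivial real combination of $r$ distinct univariate Gaussian densities changes sign at most $2r-2$ times.* The case of repeated variances follows from that of distinct variances by perturbation. Such a combination cannot be orthogonal to all polynomials of degree at most $2r-2$, since one of them matches its sign.

**LEMMA 3.** *To each $P\in\mathcal S(k,d,\Delta)$ one can assign $r\le k$ and a vector $\theta$ of $O_k(d^{2k})$ reals with the following property. For every $N\ge1$, each moment of $P$ of order at most $N$ has the form $A(\theta)/D(\theta)^{N+1}$, with $D(\theta)\ne0$. The polynomials $A$ and $D$ have degree $O_k(N^2)$ and depend on $P$ only through $r$.*

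*Proof.* Put $M_n(v)=\mathrm E\langle v,X\rangle^n$. Let $K_0$ be the countable field generated by the moments of $P$. Choose $v^*\in\mathbb R^d$ with coordinates algebraically independent over $K_0$, and let $K=K_0(v^*)$. Then
$$F(t):=\sum_n M_n(v^*)\frac{t^n}{n!}=\sum_{i=1}^r w_ie^{q_i(t)},\qquad q_i(t)=\mu_it+\tau_it^2/2,$$
with $r\le k$, positive $w_i$ and distinct $q_i$. We first show that each power sum $p_{ab}=\sum_i\mu_i^a\tau_i^b$ is the value at $v^*$ of a form of degree $a+2b$ over $K_0$.

An automorphism of $\mathbb C$ that fixes $K$ fixes the coefficients of $F$. Exponentials of distinct polynomials vanishing at $0$ are linearly independent, so the automorphism permutes the triples $(w_i,\mu_i,\tau_i)$. Hence these numbers generate a finite extension $K'$ of $K$, and $p_{ab}\in K$.

To exclude denominators, take an irreducible $\pi\in K_0[v^*]$ and extend the $\pi$-adic absolute value to a discrete absolute value on $K'$. For a power series $G$ with bounded coefficients, let $\|G\|$ be the largest absolute value of a coefficient. This norm is multiplicative by Gauss's lemma, and $\|G'\|\le\|G\|$.

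We have $\|F\|\le1$. The Wronskian of the $e^{q_i}$ is nonzero. So by Cramer's rule there is a nonzero polynomial $Q$ such that $G=Qe^{q_i}$ is a $K'[t]$-combination of derivatives of $F$. In particular $G$ has bounded coefficients. The identity
$$GQq_i'=G'Q-GQ'$$
now gives $\|q_i'\|\le1$. Thus $\mu_i$ and $\tau_i$ have absolute value at most 1. As $\pi$ was arbitrary, $p_{ab}\in K_0[v^*]$.

An automorphism over $K_0$ sending $v^*$ to $2v^*$ sends $F(t)$ to $F(2t)$, and therefore multiplies $p_{ab}$ by $2^{a+2b}$. So $p_{ab}$ is a form of the claimed degree.

Next we eliminate the weights. Let $H_n(\mu,\tau)$ be the $n$th moment of $\mathcal N(\mu,\tau)$, and let $V=(H_j(\mu_i,\tau_i))_{0\le j\le2r-2,\ i\le r}$. The zero-crossing bound gives $D:=\det V^TV\ne0$. Hence $w=(V^TV)^{-1}V^T(M_0,\dots,M_{2r-2})^T$, and at $v^*$ we have
$$D\,M_n=\sum_{j\le2r-2}A_{nj}M_j. \tag{1}$$
Here $D$ and $A_{nj}$ are universal polynomials in the pairs $(\mu_i,\tau_i)$, of degrees $O_k(1)$ and $O_k(n+1)$, and they are invariant under permuting the pairs. Such invariants are polynomials over $\mathbb Q$, of no larger degree, in the $p_{ab}$ with $a+b\le r$ [20]. By the choice of $v^*$, (1) becomes an identity of polynomials in $v$.

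Let $\theta$ list $v^*$, the coefficients of these $p_{ab}$, and the coefficients of $M_0,\dots,M_{2r-2}$. All these forms have degree at most $2k$. For $n\le N$, we recover $M_n$ by multiplying the right side of (1) by
$$\sum_{l\le N}\frac{(D(v^*)-D(v))^l}{D(v^*)^{l+1}}$$
and truncating at degree $N$ in $v-v^*$. This expresses the coefficients of $M_n$ in the required form. ∎

### 3.2 The estimator and its performance

Let $Q=[-R,R]^d$. For $P$ in the class, define the real function
$$\tilde P(x)=\frac{\mathbf 1_Q(x)}{(2\pi)^d}\int_Qe^{-i\langle\xi,x\rangle}\sum_{n<N}\frac{i^nM_n(\xi)}{n!}\,d\xi .$$
Since $\mathrm E|\langle\xi,X\rangle|^N\le(2\Delta|\xi|\sqrt N)^N$, Fourier inversion bounds $\|P-\tilde P\|_1$ by
$$2de^{-(R-\Delta)^2/2\Delta}+2d(2R)^d(2\pi\Delta)^{d/2}e^{-R^2/2\Delta}+(2R)^{2d}\big(2e\Delta R\sqrt{d/N}\big)^N .$$
We choose $R$, and then $N$, polynomial in $d\Delta/\epsilon$ so that this is at most $\epsilon$.

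> **THE SIMPLE ESTIMATOR**
>
> - Let $\mathcal A$ consist of the sets $\{x:\tilde P_1(x)>\tilde P_2(x)\}$ with $P_1,P_2\in\mathcal S(k,d,\Delta)$.
> - Return a member $\hat P$ of the class that minimizes, up to $\epsilon$, the largest discrepancy from the empirical distribution over sets in $\mathcal A$.

For fixed $x$, the value $\tilde P(x)$ is linear in the moments. By Lemma 3, once $r_1,r_2$ are fixed, membership of $x$ in a set of $\mathcal A$ is decided by the sign of a polynomial of degree $O_k(N^2)$ in $T=O_k(d^{2k})$ parameters.

Warren's theorem [19] says that $h\ge T$ polynomials of degree at most $g$ in $T$ variables have at most $(O(gh/T))^T$ sign patterns. So $\mathcal A$ has VC dimension $O_k(d^{2k}\log N)$.

With the stated sample size, all empirical probabilities on $\mathcal A$ are therefore within $\epsilon$ of the truth with probability $2/3$ [6]. In that event $|\hat P(A)-P(A)|\le3\epsilon$ on $\mathcal A$. Taking the set $A$ defined by the pair $(\hat P,P)$ gives
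$$D_{tv}(\hat P,P)\le\hat P(A)-P(A)+4\epsilon\le7\epsilon .$$
Rescaling $\epsilon$ proves Theorem 1(a).

## 4. AN OSCILLATION THAT NO PROJECTION SEES

In this section and the next, $c$ and $C$ are absolute positive constants. Let $B$ be a large even integer, and put $N=B^{16}$ and $d=4N$. Other dimensions are handled by appending independent standard normal coordinates.

Split $x\in\mathbb R^d$ into $B$ blocks $x^{(j)}$ of dimension $n=d/B$, and let
$$U_j=\frac{|x^{(j)}|^2-n}{\sqrt{2n}}.$$
A *secret* is a vector $s\in\{\pm1\}^B$ with $\sum s_j=0$. Let $x^\pm$ collect the blocks with $s_j=\pm1$, and define $Y\in\mathbb R^2$ by $Y_\pm=(|x^\pm|^2/2-N)/\sqrt N$.

We describe $\zeta\in\mathbb C^2$ both by $(\zeta_+,\zeta_-)$ and by the rotated coordinates $\zeta_1=(\zeta_++\zeta_-)/\sqrt2$ and $\zeta_2=(\zeta_+-\zeta_-)/\sqrt2$. The vector $e_2$ has rotated coordinates $(0,1)$. Thus
$$Y_1=\frac1{\sqrt B}\sum_jU_j,\qquad Y_2=\frac1{\sqrt B}\sum_js_jU_j,$$
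and only $Y_2$ involves the secret.

**PROPOSITION 4.** *There are absolute constants $k_0$ and $\epsilon_0>0$ such that, for large $B$, each secret $s$ has a distribution $P_s\in\mathcal S(k_0,d,2)$ with the following properties.*

1. *$D_{tv}(P_s,\varphi)\ge3\epsilon_0$.*
2. *Every projection of $P_s$ is within $e^{-cB^2}$ of $\mathcal N(0,1)$.*
3. *There are $\beta\in[0,1/4]$ and a random pair $(z,\psi)\in\mathbb R^2\times[0,2\pi)$, neither depending on $s$, with $|z_1|\le2B$ and $B/2\le z_2\le2B$, such that*
$$\big\|P_s-\varphi\cdot\big(1+\beta\,\mathrm E_{z,\psi}\cos(\langle z,Y\rangle+\psi)\big)\big\|_1\le e^{-cB^{1/5}}.$$

Properties 1 and 2 give Theorem 2(c). The rest of this section proves the proposition.

### 4.1 A quartic

Let $\lambda_1(\zeta),\dots,\lambda_4(\zeta)$ be the roots of
$$(\lambda^2-3\zeta_1^2)^2=\zeta_2^4+7\zeta_1^2\zeta_2^2 .$$
They scale linearly with $\zeta$ and satisfy $|\lambda_i|\le3|\zeta|$. Put
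$$\Lambda(\zeta)=\tfrac14\sum_ie^{\lambda_i(\zeta)},\qquad H(\zeta)=\max_i\operatorname{Re}\lambda_i(\zeta).$$
The function $\Lambda$ is entire, being symmetric in the roots. The function $H$ is continuous and even.

**LEMMA 5.** *(a) All four roots are real when $\zeta_+,\zeta_-\ge0$.*

*(b) Near $ie_2$ the roots are close to $1,i,-1,-i$. The first is holomorphic there, and equals*
$$\lambda^*(\zeta)=-i\zeta_2-\zeta_1^2/4+O\big(|\zeta_1|^2\,|\zeta-ie_2|\big).$$

*(c) There is $\delta\in(0,1/2)$ such that, for $y,z\in\mathbb R^2$ with $|y|\le2\delta$,*
$$H(y+iz)-|z|^2/2\le\tfrac12-c\operatorname{dist}(z,\pm e_2)^2 .$$

*Proof.* We have $\lambda^2=3\zeta_1^2\pm\sqrt{\zeta_2^4+7\zeta_1^2\zeta_2^2}$. In (a), $|\zeta_2|\le\zeta_1$, so the square root is at most $\sqrt8\,\zeta_1^2$.

In (b), the equation at $ie_2$ is $\lambda^4=1$. The branch through 1 satisfies $\lambda^2=-\zeta_2^2-\zeta_1^2/2+O(|\zeta_1|^4)$, which gives the expansion.

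For (c), first take $y=0$. For real $z$, each $\lambda_i(z)^2$ is real and at least $-z_2^2-z_1^2/2$. Hence
$$H(iz)-|z|^2/2\le\sqrt{z_2^2+z_1^2/2}-|z|^2/2\le\tfrac12,$$
with equality only at $z=\pm e_2$.

For $(y,z)$ in a small neighborhood of $(0,e_2)$, part (b) gives
$$H(y+iz)-|z|^2/2\le\tfrac12-\tfrac12(z_2-1)^2-\tfrac18(z_1^2+y_1^2).$$
Evenness handles $-e_2$. The remaining $z$ with $|z|\le20$ are covered by compactness when $\delta$ is small. For $|z|>20$, use $H(\zeta)\le3|\zeta|$. ∎

### 4.2 A signed density

For $\theta\in\mathbb C^2$ with $|\theta|\le100$, put $\vartheta=B\theta/\sqrt N$ and
$$g_\theta(x)=\prod_\pm\big(2\pi(1+\vartheta_\pm)\big)^{-N}\exp\Big(-\frac{|x^\pm|^2}{2(1+\vartheta_\pm)}\Big).$$
For real $\theta$ this is a Gaussian density. Expanding in $\vartheta$ gives, for every $x$,
$$g_\theta/\varphi=\exp\Big(B\langle\theta,Y\rangle-\tfrac12B^2\langle\theta,\theta\rangle+O\big(B^{-5}(1+|Y|)\big)\Big). \tag{2}$$

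Write $\Lambda=\sum c_{ab}\zeta_+^a\zeta_-^b$. Cauchy's estimates give $a!\,b!\,|c_{ab}|\le C(a+1)(b+1)3^{a+b}$. So $\sum a!\,b!\,c_{ab}\theta_+^{-a}\theta_-^{-b}$ converges uniformly on the torus $|\theta_+|=|\theta_-|=4$. Multiplying it by Haar measure gives a finite complex measure $\Omega$ with $\Lambda(\zeta)=\int e^{\langle\theta,\zeta\rangle}d\Omega(\theta)$. This is Pólya's representation. Define
$$f=e^{-B^2/2}\int g_\theta\,d\Omega(\theta).$$

The Fourier transform of $f$ is
$$e^{-B^2/2}e^{-|\xi|^2/2}\Lambda(-Ba(\xi)),\qquad a_\pm(\xi)=\frac{|\xi^\pm|^2}{2\sqrt N}.$$
It is real and even, so $f$ is real. By Lemma 5(a), the projection of $f$ onto a unit vector $v$ is the *positive* measure
$$\tfrac14e^{-B^2/2}\sum_{i=1}^4\mathcal N\big(0,\,1+2B\lambda_i(a(v))\big). \tag{3}$$

The ratio $f/\varphi$ is a function $\rho(Y)$, where $\rho$ does not depend on $s$. Let $p_0$ be the density of $Y$ under $\varphi$. It is a product of two standardized Gamma densities. By Stirling's formula, its holomorphic extension satisfies
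$$p_0(y)=\tfrac1{2\pi}e^{-\langle y,y\rangle/2}\big(1+O(B^{-5})\big)\quad\text{for complex }|y|\le100B. \tag{4}$$
We study $\rho$ through the transform
$$\Psi(\zeta)=\int e^{\langle\zeta,y\rangle}\rho(y)p_0(y)\,dy .$$

**LEMMA 6.** *Let $R=B^{1/10}$.*

*(a) For real $|\eta|\le\delta B$, we have $\int|\Psi(\eta+iz)|\,dz\le Ce^{|\eta|^2/2}$. The points $z$ at distance more than $R$ from $\pm Be_2$ contribute at most $Ce^{|\eta|^2/2-cR^2}$.*

*(b) For complex $|u|\le10R$,*
$$\Psi(iBe_2+u)=\tfrac14e^{\langle u,u\rangle/2-u_1^2/4}\big(1+O(R^3/B)\big).$$

*Proof.* Let $\zeta=\eta+iz$ and $t=\zeta/\sqrt N$. Put $\Psi_0(\zeta)=\prod_\pm e^{-Nt_\pm}(1-t_\pm)^{-N}$. Let $G_\pm$ be independent Gamma variables of shape $N$, and set
$$\zeta'_\pm=\frac{\zeta_\pm G_\pm}{N(1-t_\pm)}.$$
Since $|t_\pm/(1-t_\pm)|\le\min(2|t_\pm|,1)$, Gamma integrals give
$$\int e^{\langle\zeta,Y\rangle}g_\theta\,dx=\Psi_0(\zeta)\prod_\pm\Big(1-\frac{\vartheta_\pm t_\pm}{1-t_\pm}\Big)^{-N}=\Psi_0(\zeta)\,\mathrm Ee^{B\langle\theta,\zeta'\rangle}. \tag{5}$$
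Integrating against $\Omega$,
$$\Psi(\zeta)=e^{-B^2/2}\,\Psi_0(\zeta)\,\mathrm E\Lambda(B\zeta'). \tag{6}$$

*Large $z$.* The middle expression in (5) gives
$$|\Psi(\zeta)|\le e^{CB^2}\prod_\pm\Big(1+\frac{z_\pm^2}{2N}\Big)^{-N/2}e^{16B\min(|z_\pm|,\sqrt N)}\le e^{C'B^2}\prod_\pm\Big(1+\frac{z_\pm^2}{2N}\Big)^{-N/4}.$$
The second step uses $\frac N4\log(1+z_\pm^2/2N)\ge\min(z_\pm^2,N)/10$. So for a large constant $K$, the region $|z|>KB$ contributes at most $e^{-B^2}$ to the integral.

*The range $|z|\le KB$.* Here $\Psi_0(\zeta)=e^{\langle\zeta,\zeta\rangle/2}(1+O(B^{-5}))$. The event that $|G_\pm/N-1|\le B^{-4}$ for both signs fails with probability at most $e^{-cB^8}$. Also $|\Lambda(B\zeta')|\le e^{CB^2(G_++G_-)/N}$. By Cauchy–Schwarz, failure contributes at most $e^{-B^3}$ to the expectation in (6).

On the event, $|\zeta'-\zeta|=O(B^{-3})$. Since $|\Lambda(B\zeta')|\le e^{B^2H(\zeta'/B)}$, Lemma 5(c) yields
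$$|\Psi(\eta+iz)|\le C\exp\big(|\eta|^2/2-c\operatorname{dist}(z,\pm Be_2)^2\big).$$
This proves (a).

For (b), take $\zeta=iBe_2+u$. On the same event, the root $\lambda^*$ gives $\Lambda(B\zeta')$ up to a factor $1+O(e^{-B^2/2})$, and
$$B^2\lambda^*(\zeta'/B)=B^2-iBu_2-u_1^2/4+O(R^3/B).$$
Substitute this and $\langle\zeta,\zeta\rangle/2=-B^2/2+iBu_2+\langle u,u\rangle/2$ into (6). ∎

### 4.3 Restoring positivity

For every real $|\eta|\le\delta B$, Fourier inversion gives
$$\rho(y)p_0(y)=\frac1{(2\pi)^2}\int\Psi(\eta+iz)e^{-\langle\eta+iz,y\rangle}dz. \tag{7}$$
For $|y|\le\delta B$, take $\eta=y$. Then Lemma 6(a) and (4) give $|\rho(y)|\le C_0$ for an absolute constant $C_0\ge 1$. For $|y|\ge\delta B$, take $\eta=\delta By/|y|$ to get $|\rho p_0|\le Ce^{-\delta^2B^2/2}$.

Let $\Theta$ be the set of points of $\frac\delta4\mathbb Z^2$ of norm at most 100. Its size is an absolute constant. Put
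$$g=e^{-\delta^2B^2/4}\sum_{\theta\in\Theta}g_\theta .$$
We claim that $|f|\le g$ wherever $|Y|\ge\delta B$.

- If $\delta B\le|Y|\le99B$, choose $\theta\in\Theta$ with $|B\theta-Y|\le\delta B/4$. By (2) and (4), $p_0\,g/\varphi\ge ce^{-9\delta^2B^2/32}$. This exceeds $|\rho p_0|$.
- If $|Y|\ge99B$, choose $\theta\in\Theta$ within distance 1 of $10Y/|Y|$. By (2), $g/\varphi\ge e^{8B|Y|-62B^2}$. Applying (2) on the torus gives $|\rho|\le Ce^{6B|Y|+16B^2}$, which is smaller.

Hence
$$|f|\le C_0\varphi+g\quad\text{everywhere}. \tag{8}$$
For a small constant $c_0\le1/C_0$, we may therefore define the probability density
$$P_s=\frac{\varphi+c_0f+g}{1+c_0e^{-B^2/2}+|\Theta|e^{-\delta^2B^2/4}} .$$

By (3), each projection of $P_s$ is a mixture of at most $k_0=5+|\Theta|$ centered Gaussians with variances $1+o(1)$. The component $\mathcal N(0,1)$ has weight at least $1-e^{-cB^2}$. So $P_s\in\mathcal S(k_0,d,2)$, and property 2 holds.

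By Lemma 6(b), the expectation of $e^{iBY_2}$ is $c_0/4+o(1)$ under $P_s$. Under $\varphi$ it is $o(1)$. This gives property 1 with $\epsilon_0=c_0/27$.

### 4.4 Only high frequencies

To first order, $\rho(y)$ is $2^{-1/2}e^{-y_1^2/2}\cos(By_2)$. The error in this approximation is only polynomially small, so a learner with enough samples could notice it. We must show that the error also consists of high frequencies.

For real $|y|\le R$, use (7) with $\eta=y$ and keep only the discs of radius $R$ about $\pm Be_2$. Their contributions are complex conjugates. By Lemma 6 and (4),
$$\rho(y)=\operatorname{Re}\,\frac{e^{-iBy_2}}{4\pi}\int_{|z|\le R}e^{-|z|^2/2-(y_1+iz_1)^2/4}\big(1+E_z(y)\big)\,dz+O(e^{-cR^2}), \tag{9}$$
where $E_z$ is holomorphic and $O(R^3/B)$ on the bidisc $|y_1|,|y_2|\le\pi R$.

Substitute $y_j=2R\arcsin t_j$. Since $|\arcsin t|\le\pi/2$ on the unit disc, $E_z$ becomes a power series in $(t_1,t_2)$ whose coefficients are $O(R^3/B)$. Truncate it at degree $R^2$ in each variable. For real $|y|\le R$ we have $|t_j|\le1/2$, so the error is $O(2^{-R^2})$.

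The truncated series is a polynomial in $\sin(y_1/2R)$ and $\sin(y_2/2R)$. Its frequencies are at most $R/2$ in each coordinate. The absolute values of its Fourier coefficients sum to $O(R^7/B)=o(1)$.

The factor $e^{-(y_1+iz_1)^2/4}$ is $e^{z_1^2/4}$ times the characteristic function of $\mathcal N(-z_1/2,1/2)$ at $y_1$. Since $e^{-|z|^2/2+z_1^2/4}$ is integrable, (9) becomes, after conjugation,
$$\rho(y)=\operatorname{Re}\int e^{i\langle z,y\rangle}d\nu(z)+O(e^{-cR^2})\qquad(|y|\le R).$$
Here $\nu$ is a complex measure of total variation at most an absolute constant $C_1$, supported on $|z_2-B|\le R/2$. We discard its part with $|z_1|>2B$, which has mass at most $e^{-cB^2}$.

By (8), the region $|Y|>R$ has mass $O(e^{-cR^2})$ under both $|f|$ and $\varphi$. Now fix $c_0\le1/(4C_1)$ and put $\beta=c_0\|\nu\|$. Draw $z$ from $|\nu|/\|\nu\|$, and let $\psi$ be the phase of $\nu$ at $z$. This gives property 3 and completes the proof of Proposition 4. ∎

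## 5. THE FULL REDUCTION

We now prove Theorem 2(a). Let $B=2\ell$. Replacing $a$ by $(a+a',a')$, with $a'$ uniform, replaces the LWE secret $s$ by $(s,-s)$. So we may assume that $s\in\{\pm1\}^B$ sums to zero and that $q\ge B^2$. Put
$$\kappa=e^{-2\pi^2/100}\,\mathrm E\cos(2\pi e/q)>1/4\ge\beta .$$

> **THE REDUCTION**
>
> Given a sample $(a,b)\in\mathbb Z_q^B\times\mathbb Z_q$:
>
> - Draw $(z,\psi)$ as in Proposition 4, and set $\omega=z_2/\sqrt B$.
> - Let $\alpha=a/q+\mathcal N(0,I/(100B))$ modulo 1.
> - For each $j$, draw $U_j$ from its law under $\varphi$, conditioned on $\omega U_j\equiv2\pi\alpha_j\pmod{2\pi}$. Choose $x^{(j)}$ uniformly from the sphere that $U_j$ determines.
> - Output $x$ with probability $\frac12\big(1+\frac\beta\kappa\cos(2\pi b/q+z_1Y_1+\psi)\big)$. Otherwise discard it.

None of these steps uses $s$. To analyze them, we compute three Fourier series on the torus.

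First, the density of $\alpha$ is
$$\sum_{l\in q\mathbb Z^B}e^{-2\pi^2|l|^2/(100B)}e^{2\pi i\langle l,\alpha\rangle}=1+O(e^{-B}).$$

Second, suppose that $b=\langle a,s\rangle+e$. The density of $\alpha$ weighted by $e^{2\pi ib/q}$ is then $\mathrm E\cos(2\pi e/q)$ times the same sum over $l\in s+q\mathbb Z^B$. This equals $\kappa e^{2\pi i\langle s,\alpha\rangle}+O(e^{-B})$.

Third, under $\varphi$ we have
$$|\mathrm Ee^{itU_j}|=(1+2t^2/n)^{-n/4}. \tag{10}$$
Since $\omega\ge\sqrt B/2$, the density of $\omega U/2\pi$ modulo 1 under $\varphi$ is $1+O(e^{-cB})$.

Now $2\pi\langle s,\alpha\rangle\equiv z_2Y_2\pmod{2\pi}$. So, given $(z,\psi)$, the output has subprobability density
$$\tfrac12\varphi(x)\big(1+\beta\cos(\langle z,Y\rangle+\psi)+O(e^{-cB})\big).$$
Average over $(z,\psi)$ and apply property 3. An LWE sample is kept with probability about $1/2$, and the law of a kept sample is within $e^{-cB^{1/5}}$ of $P_s$. If instead $b$ is uniform, the cosine averages to zero and the law is within $e^{-cB}$ of $\varphi$.

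Give polynomially many kept samples to a supposed learner, and let $\hat P$ be its answer. With probability $2/3-o(1)$, the distance $D_{tv}(\hat P,\varphi)$ is at most $\epsilon_0$ in the uniform case and at least $2\epsilon_0$ in the LWE case. This distance equals $\mathrm E_\varphi(1-\hat P/\varphi)_+$, so we can estimate it by sampling. We therefore distinguish the two cases with constant advantage.

The pairs $(z,\psi)$ are independent of the input, so by averaging they can be hard-wired into the circuit, along with $\beta/\kappa$. Up to exponentially small error, each $U_j$ is drawn from polynomially many values with explicit weights. All steps can thus be carried out to polynomially many bits in polynomial time. Since $d$ is polynomial in $\ell$, this contradicts LWE.

### 5.1 Statistical queries

Fix $z$, and let $\chi_s=e^{i\langle z,Y\rangle}$, with $Y$ computed from the secret $s$. By (10), if $s$ and $s'$ differ in $h$ places then $|\mathrm E_\varphi\chi_s\overline{\chi_{s'}}|\le e^{-Bh/4}$. The Gram matrix of the $\chi_s$ therefore has norm at most $(1+e^{-B/4})^B\le2$. So every query $Q$ satisfies
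$$\sum_s|\mathrm E_\varphi Q\chi_s|^2\le2 .$$

Let $\tau=e^{-B^{1/6}}$. By Jensen's inequality and property 3, at most $8/\tau^2$ secrets have $|\mathrm E_{P_s}Q-\mathrm E_\varphi Q|>\tau$. There are at least $2^B/(B+1)$ secrets in all.

Answer every query with its expectation under $\varphi$. After $2^{B/2}$ queries, these answers are still valid for all but a $o(1)$ fraction of the secrets. No output is within $\epsilon_0$ of both $\varphi$ and $P_s$. Since $d=4B^{16}$, Theorem 2(b) follows.

## 6. THE EXPONENT $2k$ IS NECESSARY

We finally prove Theorem 1(b). Constants now depend on $k$. The plan is to encode an arbitrary small form of degree $2k$ in the $k$ variances.

Let $h$ be a real form of degree $2k$ with $|h(v)|\le\gamma|v|^{2k}$ on $\mathbb C^d$, for a small constant $\gamma$. Let $\tau_0(v),\dots,\tau_{k-1}(v)$ be the roots of
$$\prod_{j=0}^{k-1}\big(\tau-j\langle v,v\rangle\big)=h(v),$$
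and define the entire function $L_h(v)=\frac1k\sum_je^{\tau_j(v)/2}$. Every root satisfies $|\tau_j(v)|\le k|v|^2$.

Put $\alpha=\sqrt{c_1/d}$ for a small constant $c_1$. Let $P_h$ be the inverse Fourier transform of $e^{-|\xi|^2/2}L_h(i\alpha\xi)$.

**LEMMA 7.** *$P_h$ is a probability density in $\mathcal S(k,d,2)$.*

*Proof.* Let $v\neq 0$ be real, and let $w=v+\zeta$ with $|\zeta|\le|v|/10$. By Rouché's theorem, there is exactly one root $\tau_j(w)$ within $|v|^2/10$ of each point $j\langle w,w\rangle$. These roots are holomorphic in $\zeta$ and real at $\zeta=0$, and $\tau_{k-1}$ has the largest real part.

Put $S=\tau_{k-1}/2$ on $\mathbb R^d$. It is $C^1$, with $|\nabla S(v)|\le C|v|$. For all $j$ and all complex $\zeta$,
$$\tfrac12\operatorname{Re}\tau_j(v+\zeta)\le S(v)+\operatorname{Re}\langle\nabla S(v),\zeta\rangle+C|\zeta|^2 .$$
For $|\zeta|\le|v|/20$ this follows from Cauchy's estimates for $\tau_{k-1}$. For larger $\zeta$, and for $v=0$, every term is $O(|\zeta|^2)$.

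Since $L_h(v)\ge e^{S(v)}/k$, the function
$$G_v(\zeta)=\frac{L_h(v+\zeta)}{L_h(v)}\,e^{-\langle\nabla S(v),\zeta\rangle}$$
is bounded by $ke^{C|\zeta|^2}$. As $G_v(0)=1$, the Schwarz lemma gives $|G_v(\zeta)-1|\le C|\zeta|e^{C|\zeta|^2}$.

Given $x$, let $v$ minimize $|v-x|^2/2+S(\alpha v)$, so that $x-v=\alpha\nabla S(\alpha v)$. Shifting the inversion contour by $v$ gives
$$P_h(x)=(2\pi)^{-d/2}e^{|v|^2/2-\langle v,x\rangle}L_h(\alpha v)\,\mathrm E\,G_{\alpha v}(i\alpha Z),\qquad Z\sim\mathcal N(0,I).$$
The expectation is real and equals $1+O(\sqrt{c_1})$. So $P_h>0$. Its integral is $L_h(0)=1$. Its projection onto a unit vector $v$ is $\frac1k\sum_j\mathcal N(0,1+\alpha^2\tau_j(v))$. ∎

Let $W$ be a standard complex Gaussian vector, and put $\|h\|_*^2=\mathrm E|h(W)|^2$.

**LEMMA 8.** *For any two such forms $h,h'$,*
$$D_{tv}(P_h,P_{h'})\ge c\,\alpha^{2k}\|h-h'\|_*\qquad\text{and}\qquad\chi^2(P_h\,\|\,P_0)\le C\alpha^{4k}\|h\|_*^2 .$$

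*Proof.* Let $u=(P_h-P_{h'})/\varphi$, and take norms with respect to $\varphi$. The map sending Hermite polynomials to the corresponding monomials is an isometry from $L^2(\varphi)$ to the norm $\|\cdot\|_*$. It sends $u$ to $L_h(\alpha v)-L_{h'}(\alpha v)$.

By Newton's identities, the part of this difference of degree $2k$ is $\alpha^{2k}(h-h')/(2^kk!)$. So the Hermite component $u_{2k}$ has norm $\alpha^{2k}\|h-h'\|_*/(2^kk!)$.

Next, $L_h$ is an entire function of $a=\langle v,v\rangle$ and $b=h(v)$, bounded by $\exp(C|a|+C|b|^{1/k})$. Cauchy's estimate in $b$ gives
$$|L_h(\alpha v)-L_{h'}(\alpha v)|\le C\alpha^{2k}|h(v)-h'(v)|\,e^{C\alpha^2|v|^2}.$$
Integrating in polar coordinates, with $\alpha^2d=c_1$, yields $\|u\|_2\le C\alpha^{2k}\|h-h'\|_*$.

Gaussian hypercontractivity [11] gives $\|u_{2k}\|_4\le3^k\|u_{2k}\|_2$. By Hölder's inequality,
$$\|u_{2k}\|_2^2\le\|u\|_{4/3}\|u_{2k}\|_4\le3^k\|u\|_1^{1/2}\|u\|_2^{1/2}\|u_{2k}\|_2 .$$
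Hence $\|u\|_1\ge c\|u_{2k}\|_2$, which is the first claim.

The second claim follows from the bound on $\|u\|_2$ with $h'=0$, because $P_0=\frac1k\sum_j\mathcal N(0,(1+j\alpha^2)I)\ge\varphi/k$. ∎

Now take
$$h_\sigma(v)=C_2\,\epsilon\sum_{|I|=2k}\sigma_I\prod_{i\in I}v_i,\qquad\sigma_I\in\{\pm1\},$$
where $I$ ranges over subsets of $\{1,\dots,d\}$ and $C_2$ is a large constant.

At a complex unit vector, the squared moduli of these monomials sum to at most 1. Also, the maximum of a form of degree $2k$ on the unit sphere is at most twice its maximum on a suitable net of size $C^d$. By Hoeffding's inequality, at least half of all sign vectors therefore satisfy $|h_\sigma(v)|\le CC_2\epsilon\sqrt d\,|v|^{2k}$. These forms are admissible when $\epsilon\le c_k/\sqrt d$.

From them, choose greedily $2^{cd^{2k}}$ sign vectors that pairwise differ in at least a quarter of their entries. By Lemma 8, the corresponding distributions are pairwise more than $2\epsilon$ apart, and each has $\chi^2$-divergence $O(\epsilon^2)$ from $P_0$. Fano's inequality then requires $\Omega(d^{2k}/\epsilon^2)$ samples. This proves Theorem 1(b).

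## 7. CONCLUSIONS

Knowing that every projection is a mixture of $k$ Gaussians is enough to learn a distribution from about $d^{2k}/\epsilon^2$ samples. Under LWE, it is not enough to learn efficiently, even for constant $k$. The polynomial running time for GMMs thus depends on the components being consistent across directions.

Several questions remain. We have not optimized $k_0$, and we do not know whether the case $k=2$ can be solved efficiently. Our hard instances use very small weights, so the case of weights bounded below in every direction is also open. Finally, we have shown the exponent $2k$ to be sharp only for $\epsilon\le c_k/\sqrt d$, and our upper bound retains a logarithmic dependence on $\Delta$.
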